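# Time Complexity of Distributed Reinforcement Learning in Linear MDPs: A Gap Between Efficient and Unrestricted Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long $n$ parallel agents need to find a near-optimal policy in a linear MDP with dimension $d$ and horizon $H$, when every transition takes time and agents may communicate in the middle of a trajectory. Methods that work in rounds of complete trajectories need about $H^2$ sequential transitions. Our first method, **Wave**, needs only $4H$, using $\mathrm{poly}(d,H,1/\varepsilon)$ agents for state and action spaces of any size. It is computationally expensive, and we prove that this is unavoidable when actions are accessed through a linear optimization oracle. For $d$ a large polynomial in $H$ and $n=d^c$ agents, our polynomial-time method **Relay** takes $H^{1+O(1/c)}$ steps, and every method making at most $\exp(d^{1/4})$ oracle calls takes $H^{1+\Omega(1/c)}$ steps. Thus linear MDPs, which can be learned efficiently by one agent, have a computational–statistical gap in parallel time.

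## 1 Introduction

Distributed reinforcement learning (RL) uses many agents to reduce training time. Tyurin, Spiridonov and Rudenko (2026) analyze it in a model where agent $i$ spends $\dot h_i$ seconds per transition and communication takes $\kappa$ seconds. Their methods, Rennala NIGT and Malenia NIGT, treat a trajectory as an indivisible job of duration $\dot h_iH$. So does their lower bound. Even with unlimited agents, these bounds therefore contain the product

$$\text{horizon}\times\text{number of policy updates}.$$

They leave open what is possible for methods that use the structure of the RL problem.

We ask whether this product is necessary. A method can redirect agents that are already partway through a trajectory. The difficulty is that agents cannot move backward or copy each other's states, and a discovery at a late step can change which early actions are useful. We answer the question for linear MDPs (Jin et al., 2020), a standard model with large state and action spaces. The answer depends on how much computation is available for planning.

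### 1.1 Related Work

**Rounds of complete trajectories.** With polynomially many trajectories per round, linear MDPs require $\tilde\Omega(H)$ rounds (Huang et al., 2022), and $O(H)$ rounds suffice (Huang et al., 2022, under a reachability assumption; Zhang et al., 2025). The lower bound already holds for tabular problems (Zhang et al., 2022; Barnea et al., 2026). The resulting $\tilde\Theta(H^2)$ is the best sequential time we know of in the literature on linear MDPs.

**Updates within a trajectory.** Dimakopoulou and Van Roy (2018) study agents that share observations in real time, and PipelineRL (Piché et al., 2025) updates weights during generation. The closest theoretical precedent is by Dereniowski et al. (2015). They explore a deterministic graph in time proportional to its diameter by releasing a wave of agents at every step. We borrow their wave schedule. Their analysis counts leaves of a tree, which is unavailable when transitions are stochastic and states may never repeat.

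**Computational gaps and tools.** Kane et al. (2022) prove a computational–statistical gap under linear value realizability. Our gap concerns a class that does admit efficient learning. We use barycentric spanners (Awerbuch and Kleinberg, 2008), their robust version for policy covers (Mhammedi et al., 2023), and multilevel checkpointing (Griewank, 1992). Our surrogate models are in the spirit of value equivalence (Grimm et al., 2020). The lower bound hides random directions behind staggered offsets, an idea of Nemirovski (1994).

### 1.2 Contributions

i) We prove that the optimal time of unrestricted methods is $\Theta(H)$ with polynomially many agents (Theorem 4.1).

ii) We give a polynomial-time method that takes $O(kH^{1+1/k})$ steps for any fixed $k$ (Theorem 5.1).

iii) We prove an unconditional oracle lower bound of the same form, for arbitrary agent speeds (Theorem 5.2).

**Table 1.** Sequential transitions needed with equally fast agents. Here "poly" means $\mathrm{poly}(d,H,1/\varepsilon)$.

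| Method | Agents | Computation | Time |
|---|---|---|---|
| Rounds of complete trajectories | poly | any | $\tilde\Theta(H^2)$ |
| Relay (**new**) | $\text{poly}\cdot(2d)^{O(k)}$ | $\text{poly}\cdot(2d)^{O(k)}$ | $O(kH^{1+1/k})$ |
| Lower bound (**new**), $d\ge(2H)^{24}$ | $d^c$ | $\exp(d^{1/4})$ oracle calls | $\Omega(H^{1+1/(9+16c)})$ |
| Wave (**new**) | poly | unrestricted | $4H$ |

## 2 Problem Formulation and Preliminaries

The MDP has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $H\ge4$. We identify actions with their features, so a state $s$ has an action set $\mathcal A(s)$ in the unit ball of $\mathbb R^d$. All these sets are finite, but no bound on time or on the number of agents depends on their sizes.

A method *solves* the problem if, with probability at least $9/10$, it outputs a policy whose expected return is within $\varepsilon\le1$ of the optimal return $V_1^*(s_1)$. Discounted problems reduce to this setting by truncation at $H=\tilde O(1/(1-\gamma))$.

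For a measure $\rho$ and a function $g$, either of which may be vector-valued, we write $\rho g=\sum_s\rho(s)g(s)$.

### 2.1 Assumptions

**Assumption 2.1 (linear MDP).** Transitions are $P_h(s'\mid\phi)=\langle\phi,\mu_h(s')\rangle$, where $\mu_h$ is unknown and $\|\mu_hg\|\le\sqrt d$ whenever $|g|\le1$. Rewards are $\langle\phi,\theta_h\rangle\in[0,1]$, where $\theta_h$ is known and $\|\theta_h\|\le\sqrt d$.

In particular,
$$\|\langle x,\mu_h(\cdot)\rangle\|_1\le\sqrt d\,\|x\|\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$

### 2.2 Unrestricted and Oracle-Based Methods

An *unrestricted* method can read all action sets. An *oracle-based* method accesses them only through a deterministic oracle that maps $(s,u)$ to a maximizer of $\langle u,\phi\rangle$ over $\mathcal A(s)$. Its agents play actions returned by this oracle. We count all calls, including those made by the output policy during one episode.

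Finitely many calls recover the convex hulls of the action sets. The two classes therefore differ only in their budget of calls.

### 2.3 Computation and Communication Times

**Assumption 2.2.** Each agent has its own copy of the environment. It can take a step, wait, or restart from $s_1$. A step on agent $i$ takes at most $\dot h_i$ seconds, where $\dot h_1\le\dots\le\dot h_n$. An exchange of messages with the server takes at most $\kappa$ seconds.

As in Tyurin et al. (2026), only simulation and communication count toward time. Our messages contain one transition, or at most $H$ vectors and $d\times d$ matrices.

## 3 New Methods: Wave and Relay

**Playing a vector.** Let $\mathcal K(s)=\mathrm{conv}(\mathcal A(s)\cup\{0\})$. To play $x\in\mathcal K(s)$, an agent draws from a mixture with mean $x$, where drawing $0$ means quitting the trajectory. Its next state then has the sub-probability law $\langle x,\mu_h(\cdot)\rangle$. An output policy can continue arbitrarily instead of quitting, since rewards are nonnegative. Let $\Pi_w(s)$ be the Euclidean projection of $w$ onto $\mathcal K(s)$.

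**Test functions.** Fix a *spanner* $b_1(s),\dots,b_d(s)\in\mathcal A(s)\cup\{0\}$: every $x\in\mathcal K(s)$ is a combination of these vectors with coefficients in $[-2,2]$. A spanner exists and can be found with $\mathrm{poly}(d)$ oracle calls (Awerbuch and Kleinberg, 2008, applied within the span of the set). For $W\succeq0$, put
$$\chi_W(s)=\max\Big\{0,\;1-\sum_ib_i(s)^\top Wb_i(s)\Big\}.$$

Given $\zeta\in(0,1)$, set $\delta=1/(20H^2)$ and choose an integer $R=\mathrm{poly}(d,H,1/\zeta)$ such that
$$R\ge\frac{16d^3\beta^2}{\zeta^3\delta},\qquad\text{where }\beta^2=c_0d^3\log(R/\delta)$$
and $c_0$ is a large constant. In each layer, let $\mathcal G$ consist of those functions
$$\chi_W(s),\qquad\chi_W(s)\max_{x\in\mathcal K(s)}\langle u,x\rangle,\qquad\chi_W(s)\langle u,\Pi_w(s)\rangle$$
that have $\|W\|,\|u\|,\|w\|\le R$ and are bounded by $1$ in absolute value. Note that $\chi_0\equiv1$.

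**Probing.** A group of $R$ agents *probes* a layer as follows. Each agent plays a uniformly random spanner element $\phi_j$ and reports it together with the next state $s_j'$. Agents that have quit report $\phi_j=0$. The server sets
$$\Sigma=I+\sum_j\phi_j\phi_j^\top,\qquad\hat g=\Sigma^{-1}\sum_j\phi_jg(s_j'),\qquad\chi=\chi_W\ \text{ with }\ W=\frac{4d\beta^2}{\zeta^2}\Sigma^{-1}.$$
Every group probes once and reports nothing else.

### 3.1 Wave

The kernels $\mu_h$ cannot be learned in total variation from polynomially many samples. Wave instead plans in a *surrogate* MDP that agrees with the true one on $\mathcal G$, and makes the real agents reproduce the planned mean features.

Each node $v$ of the surrogate carries a state $s_v$ and a weight $\nu(v)>0$. A node is *closed* if its transitions $p(\cdot\mid v,\phi)$ have been fixed, and *open* otherwise. Nodes in layer $H$ are closed and have no successors. A walk starts at the root $o$. If it reaches an open node, it stops and is said to *escape*.

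For a vector $m\ge\nu$ on the nodes and $\lambda>0$, define
$$\Psi_\lambda(m)=\max_\sigma\Big(\mathbb E^\sigma\Big[\mathbf 1\{\text{escape}\}\prod_{v\text{ visited}}\big(\nu(v)/m(v)\big)^{1/\lambda}\Big]\Big)^\lambda,$$
where $\sigma$ ranges over deterministic Markov policies of the surrogate. This potential is large when some policy can escape along a thinly populated route.

For a randomized Markov policy $\pi$, let
$$(\pi_*m)(v')=\sum_{v\text{ closed}}\sum_\phi m(v)\pi(\phi\mid v)p(v'\mid v,\phi).$$
Put $m^\pi(o)=N$, and $m^\pi=\nu+\pi_*m$ at all other nodes.

**Algorithm 1 (Wave).** Set $N=\lceil(16dH^4/\varepsilon)^2\rceil$ and $\zeta=1/(3\sqrt dHN)$. Start with the single open node $o$, with $s_o=s_1$, $\nu(o)=y(o)=1$ and $m(o)=N$. For $t\le2H$ and $h\le\min\{t,H-1\}$, a group $G_{t,h}$ starts from $s_1$ at iteration $t-h+1$.

For $t=1,\dots,2H$:

1. **Probe.** Each $G_{t,h}$ probes layer $h$, giving $\chi_{t,h}$ and estimates $\hat g$. Choose any valid linear transition kernel $\mu_{t,h}$ for this layer such that
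$$|\langle x,\hat g-\mu_{t,h}g\rangle|\le\zeta\quad\text{whenever }g\in\mathcal G,\ x\in\mathcal K(s),\ \chi_{t,h}(s)>0.$$
Abort if there is none.

2. **Extend.** For each probed layer $h$ and each $s'\in\mathcal S_{h+1}$, create a node $(s',t)$ of weight $\nu=\max_\phi\langle\phi,\mu_{t,h}(s')\rangle$, where the maximum is over all actions of layer $h$. Omit nodes of weight zero. New nodes have $m=\nu$ and $y=0$. If $t$ is the first iteration with $\chi_{t,h}(s)>0$, close all present and future nodes $v$ with $s_v=s$, setting $p((s',t)\mid v,\phi)=\langle\phi,\mu_{t,h}(s')\rangle$.

3. **Plan.** Choose $\pi$ minimizing $\Psi_{t+1}(m^\pi)$.

4. **Move.** Let $x_v$ be the mean action of $\pi$ at a closed node $v$, and let $x_v=0$ at an open node. For each layer $h$, find $w_h$ such that
$$\|w_h\|\le1/\zeta,\qquad\Big\|\sum_{v\text{ in layer }h}y(v)\big(\Pi_{w_h}(s_v)-x_v\big)\Big\|\le\zeta.\tag{2}$$
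Agents in layer $h$ that have started but not yet probed play $\Pi_{w_h}(s)$.

5. **Update.** Set $m\leftarrow m^\pi$ and $y\leftarrow\pi_*y$, keeping $y(o)=1$.

Finally, compute an optimal policy of the surrogate, with rewards collected only at closed nodes. Solve (2) for this policy, with $y$ its visitation probabilities, and output $(\Pi_{w_h})_{h\le H}$.

### 3.2 Relay

Relay parks agents at checkpoints, and it plans the route to each checkpoint only after all preceding layers have been probed.

Fix $k\ge1$ and put $L=\lceil H^{1/k}\rceil$. For $2\le h<H$, write $h-1$ with $k$ digits in base $L$. Define $a(h)$ so that $a(h)-1$ is obtained by setting the lowest nonzero digit to zero. The *chain* of $h$ is $h,a(h),a(a(h)),\dots,1$.

**Algorithm 2 (Relay).** Place groups $G_1,\dots,G_{H-1}$ at $s_1$, and let $\alpha_1$ be the empty policy. For $h=1,\dots,H-1$:

1. If $h\ge2$, compute policies $\pi_1,\dots,\pi_d$ on layers $a(h),\dots,h-1$ by Lemma C.2. Let $\alpha_h$ be $\alpha_{a(h)}$ followed by a uniformly random $\pi_i$. Every group $G_{h'}$ whose chain contains $h$ moves from layer $a(h)$ to layer $h$ under $\alpha_h$. Agents draw $i$ independently.
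2. Group $G_h$ probes layer $h$, giving $\chi_h$. From now on, an agent at $s\in\mathcal S_h$ quits with probability $1-\chi_h(s)$ before acting.

Output the policy of Lemma C.1 for the reward vectors $\theta_h/H$.

## 4 Time Complexity of Unrestricted Methods

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. There is $n_0=\mathrm{poly}(d,H,1/\varepsilon)$ such that, if $n\ge n_0$, Wave solves the problem in*
$$4H\dot h_{n_0}+O(H\kappa)$$
*seconds.*

The dependence on $H$ is optimal. Suppose the first action selects one of two corridors, and the unknown last transition determines which corridor pays reward $1$. For $\varepsilon<1/2$, every method then needs $(H-1)\dot h_1$ seconds.

## 5 Time Complexity of Oracle-Based Methods

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold. For every integer $k\ge1$ there is $n_k=\mathrm{poly}(d,H,1/\varepsilon)(2d)^{O(k)}$ such that, if $n\ge n_k$, Relay solves the problem in*
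$$O\big(kH^{1+1/k}\dot h_{n_k}+H\kappa\big)$$
*seconds. It uses $\mathrm{poly}(d,H,1/\varepsilon)(2d)^{O(k)}$ oracle calls and arithmetic operations.*

Increasing $k$ improves the exponent but requires slower agents to take part. The next theorem shows that this tradeoff is inherent.

**Theorem 5.2.** *Let $d\ge(2H)^{24}$, $\varepsilon=1/4$ and $\kappa=0$, and let steps take exactly $\dot h_i$ seconds. Suppose an oracle-based method, possibly randomized, solves every instance within $T$ seconds and $\exp(d^{1/4})$ oracle calls. Then*
$$T\ge\frac14\min_{m\in[n]}\Big[\dot h_m\,H^{1+\frac1{9+16\log_dm}}\Big]-H\dot h_1.$$

Taking $k$ proportional to $c$ in Theorem 5.1 gives the separation.

**Corollary 5.3.** *Let $\dot h_i=1$, $\kappa=0$, $\varepsilon=1/4$, $d=(2H)^{24}$ and $n=d^c$, where $c$ is a sufficiently large constant. As $H\to\infty$, the optimal time is $\Theta(H)$ for unrestricted methods and $H^{1+\Theta(1/c)}$ for methods making polynomially many oracle calls.*

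**Scope.** The polynomials $n_0$ and $n_k$ have large degrees, and we do not claim optimal sample complexity. Theorem 5.2 uses exponentially large action sets, so it leaves open whether a gap exists for small, explicitly listed ones. Our results concern global optimality in linear MDPs. They do not close the gap of Tyurin et al. (2026) for stationary points in arbitrary MDPs.

## References

- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- D. Dereniowski, Y. Disser, A. Kosowski, D. Pająk, P. Uznański. Fast collaborative graph exploration. *Information and Computation*, 2015.
- M. Dimakopoulou, B. Van Roy. Coordinated exploration in concurrent reinforcement learning. *ICML*, 2018.
- A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.
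- C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: lower bound and optimality. *ICLR*, 2022.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.
- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. *NeurIPS*, 2023.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- A. Piché et al. PipelineRL: faster on-policy reinforcement learning for long sequence generation. 2025.
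- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- A. Tyurin, A. Spiridonov, V. Rudenko. Asynchronous policy gradient aggregation for efficient distributed reinforcement learning. *ICLR*, 2026. arXiv:2509.24305.
- Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.
- Z. Zhang et al. Deployment efficient reward-free exploration with linear function approximation. 2025.

## A Useful Lemmas

**Lemma A.1 (probing).** *Suppose the agents of a probing group are independent, with a common sub-probability law $\rho$ in layer $h$. With probability at least $1-\delta$:*

- (P1) *$|\langle x,\hat g-\mu_hg\rangle|\le\zeta$ for all $g\in\mathcal G$ and all $x\in\mathcal K(s)$ with $\chi(s)>0$;*
- (P2) *$\|\hat g\|\le\zeta R/4$ for all $g\in\mathcal G$;*
- (P3) *$\chi\in\mathcal G$ and $\rho(1-\chi)\le\zeta$.*

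*Proof.* The class $\mathcal G$ has $O(d^2)$ parameters, whose ranges and Lipschitz constants are polynomial in $R$. So it has an $R^{-1/2}$-net in the supremum norm of logarithmic size $O(d^2\log R)$.

Condition on the $\phi_j$. Let $\xi_j=g(s_j')-\langle\phi_j,\mu_hg\rangle$, with $\xi_j=0$ if $\phi_j=0$. These variables are independent and centered, and each lies in an interval of length $2$. We have
$$\Sigma^{1/2}(\hat g-\mu_hg)=\Sigma^{-1/2}[\phi_1,\dots,\phi_R]\,\xi-\Sigma^{-1/2}\mu_hg.$$
The matrix multiplying $\xi$ has operator norm at most $1$, and the last term has norm at most $\sqrt d$. Apply Hoeffding's inequality to each coordinate and each element of the net. Passing from the net to $\mathcal G$ changes $\xi$ by at most $2$ in Euclidean norm. Hence, with probability at least $1-\delta/2$,
$$\|\hat g-\mu_hg\|_\Sigma\le\beta\qquad\text{for all }g\in\mathcal G.$$
This gives $\|\hat g\|\le\sqrt d+\beta$, and so (P2). If $\chi(s)>0$ and $x\in\mathcal K(s)$, then $\|x\|_{\Sigma^{-1}}\le2\sum_i\|b_i(s)\|_{\Sigma^{-1}}\le\zeta/\beta$, which gives (P1).

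For (P3), note that $\|W\|\le R$. Let $\phi$ be an independent copy of $\phi_1$. Since $\phi^\top\Sigma^{-1}\phi\le1$, exchangeability gives
$$\mathbb E\,\phi^\top\Sigma^{-1}\phi\le2\,\mathbb E\,\phi^\top(\Sigma+\phi\phi^\top)^{-1}\phi\le2d/R.$$
Therefore $\mathbb E\,\rho(1-\chi)\le d\,\mathbb E\,\phi^\top W\phi\le8d^3\beta^2/(\zeta^2R)\le\zeta\delta/2$. Markov's inequality completes the proof. ∎

**Lemma A.2 (matching).** *If $y\ge0$ has mass at most $1$ in layer $h$ and $x_v\in\mathcal K(s_v)$ for all $v$, then (2) has a solution.*

*Proof.* The function $\psi_v(w)=\max_{x\in\mathcal K(s_v)}\{\langle w,x\rangle-\|x\|^2/2\}$ has gradient $\Pi_w(s_v)$. Let
$$f(w)=\sum_vy(v)\big(\psi_v(w)-\langle w,x_v\rangle\big)+\tfrac{\zeta^2}2\|w\|^2.$$
Then $f(0)=0$ and $f(w)\ge(\zeta^2\|w\|^2-1)/2$, so the minimizer satisfies $\|w\|\le1/\zeta$. At the minimizer, the sum in (2) equals $-\zeta^2w$. ∎

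The next lemma is the main step. It finds one move that makes progress against all escaping policies at once.

**Lemma A.3 (transport).** *Let $F=\sum_{v\text{ open}}m(v)$. For every $\lambda>0$ there is a Markov policy $\pi$ such that*
$$\Psi_{\lambda+1}(m^\pi)\le\frac FN\,\Psi_\lambda(m).$$

*Proof.* If no policy can escape, both sides vanish. Otherwise, let $q$ range over probability distributions on escaping paths whose transitions all have positive probability. Let $\mathcal P$ be the convex hull of the sub-probability measures on these paths induced by deterministic Markov policies. Define
$$D(q)=\min_{P\in\mathcal P}\sum_zq(z)\log\frac{q(z)}{P(z)}.$$
This function is finite, convex and lower semicontinuous.

Write $q(v)$, $q(v,\phi)$ and $q(v,\phi,v')$ for visitation probabilities under $q$. The Gibbs variational formula gives
$$\log\Psi_\lambda(m)=\max_q\Big\{\sum_vq(v)\log\frac{\nu(v)}{m(v)}-\lambda D(q)\Big\}.\tag{3}$$

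Fix $q$. Let $p_q(v'\mid v,\phi)=q(v,\phi,v')/q(v,\phi)$, with $p_q=p$ where the denominator vanishes. Let $\ell(z)$ be the product of the ratios $p_q/p$ along the path $z$. For every $P\in\mathcal P$, the sum $\sum_zP(z)\ell(z)$ is an escape probability under $p_q$, so it is at most $1$. By Jensen's inequality, $\mathbb E_q\log(P\ell/q)\le0$. Thus
$$\sum_{v,\phi,v'}q(v,\phi,v')\log\frac{p_q(v'\mid v,\phi)}{p(v'\mid v,\phi)}\le D(q).\tag{4}$$

Choose $\pi(\phi\mid v)=q(v,\phi)/q(v)$ at closed nodes with $q(v)>0$, and arbitrarily elsewhere. For $v'\ne o$ we have $m^\pi(v')\ge(\pi_*m)(v')$, so the log-sum inequality gives
$$q(v')\log\frac{q(v')}{m^\pi(v')}\le\sum_{v,\phi}q(v,\phi,v')\Big[\log\frac{p_q(v'\mid v,\phi)}{p(v'\mid v,\phi)}+\log\frac{q(v)}{m(v)}\Big].$$
Sum over $v'\ne o$, apply (4), and add the root term $-\log N$:
$$\sum_vq(v)\log\frac{q(v)}{m^\pi(v)}\le\sum_{v\text{ closed}}q(v)\log\frac{q(v)}{m(v)}+D(q)-\log N.$$

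Every escaping path contains exactly one open node. So the log-sum inequality also gives $\sum_{v\text{ open}}q(v)\log(q(v)/m(v))\ge-\log F$. Combine the last two inequalities and add $\sum_vq(v)\log(\nu(v)/q(v))$ to both sides:
$$\sum_vq(v)\log\frac{\nu(v)}{m^\pi(v)}\le\sum_vq(v)\log\frac{\nu(v)}{m(v)}+D(q)+\log\frac FN.$$
By (3), it follows that
$$\max_q\min_\pi\Big\{\sum_vq(v)\log\frac{\nu(v)}{m^\pi(v)}-(\lambda+1)D(q)\Big\}\le\log\Psi_\lambda(m)+\log\frac FN.$$

Both domains are compact and convex. The expression in braces is concave and upper semicontinuous in $q$. It is convex and continuous in $\pi$, because $m^\pi$ is positive and affine in $\pi$. Under these conditions, Sion's (1958) theorem allows us to exchange the maximum and the minimum. Applying (3) once more proves the claim. ∎

## B Proof of Theorem 4.1

Wave uses at most $2H^2$ groups, so we take the $n_0=2H^2R$ fastest agents. Each iteration takes two environment steps and $O(1)$ exchanges, which gives the stated time.

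The server sees nothing from a group before that group probes. Conditionally on the earlier reports, its agents are therefore independent and identically distributed. By Lemma A.1, with probability at least $9/10$ all probes satisfy (P1)–(P3). We work on this event. The true kernel is then always an admissible choice in the Probe step of Algorithm 1, so the method does not abort.

**Step 1: real agents track the plan.** Consider a sequence $y_1=\delta_o$, $y_{h+1}=\pi_*y_h$, where the policy and the surrogate may come from different iterations for different $h$. Put $\bar x_h=\sum_vy_h(v)x_v$, and let $w_h$ satisfy (2). Let $\rho_h$ be the law of a real agent playing $\Pi_{w_1},\Pi_{w_2},\dots$. Viewing $y_h$ as a measure on states, we claim that
$$|y_hg-\rho_hg|\le1/N\quad(g\in\mathcal G),\qquad\|\rho_h\Pi_{w_h}-\bar x_h\|\le1/N.\tag{5}$$

Define the intermediate laws $\rho_1^*=\delta_{s_1}$ and $\rho^*_{h+1}=\langle\bar x_h,\mu_h(\cdot)\rangle$. At every closed node, the surrogate and true expectations of any $g\in\mathcal G$ differ by at most $2\zeta$. Hence $|y_hg-\rho_h^*g|\le2\zeta$. Taking $g=\langle u,\Pi_{w_h}\rangle$ for unit vectors $u$ and using (2), we get
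$$\|\rho_h^*\Pi_{w_h}-\bar x_h\|\le3\zeta.$$

Applying the same policy and true transition to two laws does not increase their $\ell_1$ distance. Together with (1), this gives
$$\|\rho_{h+1}-\rho^*_{h+1}\|_1\le\|\rho_h-\rho_h^*\|_1+3\sqrt d\,\zeta.$$
Both quantities in (5) are therefore at most $3\sqrt d(h-1)\zeta+3\zeta\le1/N$.

**Step 2: open nodes carry little mass.** Take a spanner $b_1,\dots,b_d$ of all actions in layer $h$. Then $\langle\phi,\mu_{t,h}(s')\rangle\le2\sum_i\langle b_i,\mu_{t,h}(s')\rangle$ for every action $\phi$. So each probe creates nodes of total weight at most $2d$, and each layer has weight at most $4dH$.

By induction on the updates, $m-Ny$ is nonnegative and has mass at most $4dH(h-1)$ in layer $h$. Since $p(v'\mid v,\phi)\le\nu(v')$, we obtain
$$\nu\le m\le(1+N+4dH^2)\,\nu\le2N\nu.\tag{6}$$

Consider iteration $t$ after the Extend step. The vector $y$ vanishes in layers $h>t$, and layer $H$ has no open nodes. In every other layer, $\chi_{t,h}$ vanishes at the open nodes, and $G_{t,h}$ has the law $\rho_h$ from Step 1. By (5) and (P3), the $y$-mass of the open nodes in this layer is at most
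$$y_h(1-\chi_{t,h})\le\zeta+2/N\le3/N.$$
Consequently, $F\le3H+4dH^3\le B:=5dH^3$.

**Step 3: escape becomes unlikely.** By dynamic programming, $\Psi_\lambda(m)^{1/\lambda}=U(o)$, where
$$U(v)=\Big(\frac{\nu(v)}{m(v)}\Big)^{1/\lambda}\times\begin{cases}1,&v\text{ open},\\ \max_\phi\sum_{v'}p(v'\mid v,\phi)U(v'),&v\text{ closed}.\end{cases}$$
Since $U\le1$, adding and closing nodes cannot increase $\Psi_\lambda$. Initially $\Psi_1=1/N$. Applying Lemma A.3 in every iteration gives $\Psi_{2H+1}\le(B/N)^{2H+1}$ at termination.

Let $\xi$ be the largest escape probability in the final surrogate. Paths have at most $H$ nodes, so (6) gives $\Psi_{2H+1}\ge\xi^{2H+1}(2N)^{-H}$. Hence
$$\xi\le\frac BN\sqrt{2N}\le\frac{\varepsilon}{2H}.$$

**Step 4: the output is near-optimal.** Let $\widetilde V$ be the optimal return of the surrogate. By (5), the output policy has real return at least $\widetilde V-H\sqrt d/N$.

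With $V^*_{H+1}=0$, the true optimal values satisfy $V_h^*(s)=\max_{x\in\mathcal K(s)}\langle x,\theta_h+\mu_hV^*_{h+1}\rangle$. Thus $V_h^*/H\in\mathcal G$. Run a true optimal policy in the surrogate. At each closed node, its Bellman equation holds up to $2H\zeta$, and escaping loses at most $H$. Therefore
$$\widetilde V\ge V_1^*(s_1)-2H^2\zeta-H\xi.$$
The total loss is at most $\varepsilon/2+2H\sqrt d/N\le\varepsilon$. ∎

## C Proof of Theorem 5.1

Set
$$C=6d^2,\qquad\eta=\frac{\varepsilon}{(k+2)H^2C^k},\qquad\zeta=\frac{\eta}{5\sqrt dH},\qquad n_k=HR.$$

In this section, $\Pi_w(s)$ denotes a deterministic approximation of the projection, lying in $\mathcal K(s)$ and accurate to $R^{-2}$. The Frank–Wolfe method has objective error $O(1/j)$ after $j$ oracle calls (Jaggi, 2013). By strong convexity, $O(R^4)$ calls suffice, and the result is an explicit mixture of oracle answers and $0$. Test functions change by at most $1/R$, so the net bound and Lemma A.1 remain valid.

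The exact projection maximizes $\langle w,x\rangle-\|x\|^2/2$. Hence, for $\|q\|\le\zeta R$, the approximate projection satisfies
$$\langle q,\Pi_{q/\zeta}(s)\rangle\ge\max_{x\in\mathcal K(s)}\langle q,x\rangle-\zeta.\tag{7}$$

As in Appendix B, all probes satisfy (P1)–(P3) with probability at least $9/10$, and we work on this event. All laws and values below refer to the *truncated* MDP, in which agents quit with probability $1-\chi_h(s)$, with $\chi_H\equiv1$. Let $\rho_h^\pi$ be the law on arrival in layer $h$ under $\pi$.

**Lemma C.1 (planning).** *Suppose $\chi_1,\dots,\chi_b$ are available. Let the reward vectors $c_1,\dots,c_b$ satisfy $\|c_h\|\le\sqrt d$ and $\sum_h\max_\phi|\langle\phi,c_h\rangle|\le1$. With $\mathrm{poly}(R)$ operations and oracle calls, one can:*

- *find a policy $(\Pi_{w_h})$ with $\|w_h\|\le R$ that is $5H\zeta$-optimal from every state;*
- *evaluate any given policy of this form to accuracy $2H\zeta$.*

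*Proof.* Use least-squares value iteration:
$$q_b=c_b,\qquad q_h=c_h+\widehat{V_{h+1}},\qquad V_h(s)=\chi_h(s)\langle q_h,\Pi_{w_h}(s)\rangle.$$
For evaluation the $w_h$ are given. For planning, take $w_h=q_h/\zeta$.

Suppose inductively that $V_{h+1}/2\in\mathcal G$. By (P2), $\|q_h\|\le\zeta R$. By (P1), the backup has error at most $2\zeta$ wherever $\chi_h>0$. So $V_h$ is within $2\zeta(b-h)$ of the policy's value at every state. In particular $|V_h|\le2$, and hence $V_h/2\in\mathcal G$.

In the planning case, the same induction with (7) shows that $V_h$ is at least the optimal value minus $3\zeta(b-h+1)$. The two estimates give the claim. ∎

**Lemma C.2 (covering).** *In phase $h\ge2$, let $a=a(h)$. With $d^k\,\mathrm{poly}(R)$ operations and oracle calls, one can choose $\pi_1,\dots,\pi_d$ so that every Markov policy $\pi$ satisfies*
$$\big\|\big(\rho_h^{\alpha_a,\pi}-C\rho_h^{\alpha_h}\big)_+\big\|_1\le C\eta,$$
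*where the superscript $\alpha_a,\pi$ means following $\alpha_a$ until layer $a$ and $\pi$ afterwards.*

*Proof.* Let $x^\pi$ be the mean feature played in layer $h-1$ under $\alpha_a,\pi$. Given a unit vector $u$, plan with Lemma C.1 for the single reward $c_{h-1}=u$. Then evaluate each coordinate of the mean feature, for each of the at most $d^k$ components of the mixture $\alpha_a$. This produces a policy $\pi'$ and an estimate $\hat x$ with
$$\|\hat x-x^{\pi'}\|\le\eta,\qquad\langle u,\hat x\rangle\ge\max_\pi\langle u,x^\pi\rangle-2\eta.$$

Maintain a basis matrix $Y$, initially $\eta I$. The *candidates* are $\eta e_1,\dots,\eta e_d$, together with the estimates $\hat x$ for both signs of each normalized row of $Y^{-1}$. If a candidate has a coordinate larger than $2$ in absolute value in the basis $Y$, substitute it for the corresponding column and repeat. Each substitution at least doubles $|\det Y|$, and all columns have norm at most $2$. So there are at most $d\log_2(2/\eta)$ substitutions.

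At termination, the candidates $\eta e_j$ show that every row of $Y^{-1}$ has norm at most $2\sqrt d/\eta$. Every $x^\pi$ therefore has coordinates $c_i$ with $|c_i|\le2+4\sqrt d\le6\sqrt d$.

Column $i$ is within $\eta$ of $x^{\pi_i}$ for a known policy $\pi_i$. For a column $\eta e_j$, use the policy that quits. Thus $\|x^\pi-\sum_ic_ix^{\pi_i}\|\le6d^{3/2}\eta$. By (1), the law $\rho_h^{\alpha_a,\pi}$ is within $C\eta$ in $\ell_1$ of $\sum_ic_i\rho_h^{\alpha_a,\pi_i}$, and this sum is pointwise at most $C\rho_h^{\alpha_h}$. ∎

**Correctness.** Suppose $h-1$ has $j\le k$ nonzero digits. We claim that every Markov policy $\pi$ satisfies
$$\big\|\big(\rho_h^\pi-C^j\rho_h^{\alpha_h}\big)_+\big\|_1\le jC^j\eta.$$
For $j=0$ this is immediate. For the induction step, push the inequality for $a(h)$ forward under $\pi$, which does not increase the excess mass, and apply Lemma C.2 multiplied by $C^{j-1}$.

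Together with (P3), the claim shows that any Markov policy is truncated in layer $h$ with probability at most $(k+1)C^k\eta$. Truncation therefore lowers the optimal return by at most $(k+1)H^2C^k\eta$. The final planning step loses at most $5H^2\zeta\le H\eta$. The sum is at most $\varepsilon$.

**Time.** Phase $h\ge2$ takes $h-a(h)+1$ steps and $O(1)$ exchanges. If the lowest nonzero digit of $h-1$ is in position $\ell\in\{0,\dots,k-1\}$, then $h-a(h)<L^{\ell+1}$, and there are at most $H/L^\ell$ such phases. The total number of steps is at most $H+kLH=O(kH^{1+1/k})$. ∎

## D Proof of the Lower Bound

In the hard instance, an agent must keep a high *level* to survive. The oracle hides high-level actions until some agent has gone deep enough, and an agent regains a lost level only by luck.

**Step 1: the instance.** Put
$$\tau=d^{-1/4},\qquad p=2H^2\tau,\qquad D=\lfloor(d-2)/H\rfloor.$$
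The assumption on $d$ gives $Hp\le d^{-1/8}$ and $D\tau^2/8\ge d^{1/3}$.

Reserve two coordinates $e_0,e_\dagger$ and disjoint blocks of $D$ coordinates indexed by $l=2,\dots,H$. For each layer $h$, draw independent *keys* $w_{h,l}$ uniformly from $\{\pm D^{-1/2}\}^D$ in block $l$. Let $u'$ denote the projection of $u$ onto the blocks. Fix a finite set $\mathcal N$ of unit vectors in their span such that $\max_{z\in\mathcal N}\langle u,z\rangle\ge\|u'\|/2$ for all $u$.

The actions of *level* $i\in[H]$ in layer $h$ are
$$\phi=e_0+(1-p)\sum_{l=2}^iw_{h,l}+(H+1-i)\tau z,\qquad z\in\mathcal N.$$

The state $s_1$ is live and has level $H$. Each layer $h\ge2$ has a dead state, whose only action $e_\dagger$ leads to the next dead state. It also has $\Lambda$ live states of each level $l\in\{h,\dots,H\}$, whose names are randomly permuted. A live state of level $l$ offers all actions of levels at most $l$. The oracle breaks ties in favor of the lowest level, and then by a fixed order on $\mathcal N$.

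To define transitions, use the linear functions $A_1(\phi)=\phi_0$, $A_{H+1}=0$ and
$$A_l(\phi)=2H\tau(H+1-l)\,\phi_0+\langle\phi,w_{h,l}\rangle\qquad(2\le l\le H).$$
The term containing $z$ contributes at most $H\tau$ in absolute value. So every action of level $i$ satisfies
$$1=A_1\ge A_2\ge\dots\ge A_H\ge0,\qquad A_i\ge1-p,\qquad A_{i+1}\le p.\tag{8}$$
A step from a live state of layer $h$ draws $U$ uniformly from $(0,1]$ and sets $l=\max\{j:A_j(\phi)\ge U\}$. If $l\le h$, the next state is dead. Otherwise it is a uniformly random live state of level $l$. The reward is $\phi_0$ in layer $H$ and zero elsewhere.

Outcome $l$ has probability $A_l-A_{l+1}$, so the transitions are linear. Features have norm at most $2\sqrt H$, and summation by parts gives $\|\mu_hg\|\le4\sqrt H$ for $|g|\le1$. Dividing the features by $2\sqrt H$, and multiplying $\mu_h$ and $\theta_h$ by the same factor, establishes Assumption 2.1. By (8), always playing level $H$ earns at least $1-Hp\ge7/8$.

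Suppose that $T$ is smaller than the claimed bound. In particular, $T\le H^2\dot h_1$. After the method stops, let agent $1$ run the output policy for one more episode. If the method solves the problem, this episode reaches a live state of layer $H$ with probability at least $\frac9{10}\cdot\frac58>\frac12$. We show that this is impossible.

**Step 2: high levels stay hidden.** First modify the process so that every live transition produces a fresh random name, which is assigned the sampled level. A name that first appears in an oracle query receives a uniformly random admissible level. We enforce the method's time and query limits throughout. The number of names touched is bounded independently of $\Lambda$, so for large $\Lambda$ this modification changes the law of the interaction by at most $1/10$ in total variation.

Let $t_h$ be the first time any agent reaches a live state of layer $h$, with $t_1=0$. Put
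$$J(t)=1+\max\{h:t_h\le t\}.$$
Consider the *capped process*, in which the oracle at time $t$ ignores all actions of levels above $J(t)$.

Fix $l\ge3$. Before time $t_{l-1}$, the answers in the capped process depend on a state's level only through its minimum with $l-1$. The same holds for the survival of each step. That minimum is determined by $U$ and $A_1,\dots,A_{l-1}$, and the answers involve only keys of levels below $l$. Hence the queries made while $J(t)<l$ are independent of all keys of level $l$.

By Hoeffding's inequality and a union bound, except with probability $2H\exp(d^{1/4}-d^{1/3})\le1/10$, every query $u$ made at time $t$ in layer $h$ satisfies
$$|\langle u,w_{h,l}\rangle|\le\tau\|u'\|/2\qquad\text{for all }l>J(t).$$
On this event, raising the action level from $J(t)$ to $i$ gains at most $(i-J(t))\tau\|u'\|/2$ from the keys. It loses at least as much from the smaller coefficient of $z$. The capped answers are then the true answers, so it suffices to analyze the capped process.

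**Step 3: levels are rarely regained.** Call a step a *jump* if its sampled level exceeds the level of the action played. By (8), each step is a jump with conditional probability at most $p$.

Let $k_m=8+\lceil16\log_dm\rceil$. A given trajectory of agent $m$ has at least $k_m$ jumps with probability at most $(Hp)^{k_m}\le1/(dm^2)$. Each agent completes steps in at most $H^2+1$ trajectories. Thus, except with probability $4H^2/d\le1/10$, every trajectory of every agent $m$ has fewer than $k_m$ jumps. Assume this event and suppose that $t_H<\infty$.

**Step 4: few jumps force slow progress.** Put $s=2t_H/H$, and choose $h$ minimizing $t_h-sh$. Comparing with layer $H$ gives $h\ge H/2$. Moreover,
$$t_h-t_{h'}\le s(h-h')\qquad\text{for all }h'\le h.\tag{9}$$
Consider a trajectory that reaches a live state of layer $h$ at time $t_h$, and let $m$ be its agent. Put $\sigma=s/\dot h_m$. Since $t_h\ge(h-1)\dot h_m$, inequality (9) with $h'=1$ gives $\sigma\ge1$.

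Cut this trajectory after every jump. This produces $r\le k_m$ segments with endpoints $1=a_1<\dots<a_{r+1}=h$. Let $T_j$ be the time at which the first step of segment $j$ starts.

Within a segment, action levels do not increase, so they are all at most $J(T_j)$. If the segment has at least two steps, the agent enters layer $a_{j+1}-1$ alive and without a jump. Therefore $a_{j+1}-1\le J(T_j)$. The same inequality holds for a segment of one step, because then $a_{j+1}-1=a_j$. By the definition of $J$,
$$T_j\ge t_{\max\{1,\,a_{j+1}-2\}}.$$

Let $x_j=h-a_j$. The agent takes $x_j$ steps between times $T_j$ and $t_h$, so (9) gives
$$x_j\le\frac{t_h-T_j}{\dot h_m}\le\sigma(x_{j+1}+2),\qquad x_{r+1}=0.$$
It follows that $H/2\le x_1+1\le3k_m\sigma^{k_m}$. Since $k_m\ge8$, we have $(6k_m)^{1/k_m}\le2$, and so $\sigma\ge H^{1/k_m}/2$. Using $k_m\le9+16\log_dm$, we conclude that
$$t_H=\frac{sH}2\ge\frac14\dot h_mH^{1+1/k_m}>T+H\dot h_1.$$

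The extra episode ends by time $T+H\dot h_1$. It can therefore reach a live state of layer $H$ only on the exceptional events of Steps 2 and 3, whose total probability is at most $3/10$. This contradicts Step 1 and proves Theorem 5.2. ∎
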